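\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\gap}{\bar\Delta}

\begin{document}

\title{Periodic Aggregation Meets Model Compression:\\ Nearly Optimal Rounds and Uplink Bits for Large-Scale, Smooth, Strongly Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated system can save uplink traffic by aggregating less often or by compressing each upload. For a smooth, $\mu$-strongly convex objective with condition number $\kappa$ in dimension $d$, accelerated minibatch SGD needs only about $\sqrt\kappa$ rounds. Each device then sends about $d\sqrt\kappa$ bits, and compressing these messages inflates the training variance. We show that both savings can be had together. Fix $\gamma>0$ and let $\Lambda$ be $C_\gamma\kappa^\gamma$ times a polylogarithmic factor. Suppose that $d\ge\sqrt\kappa$, and that $N\ge2\sqrt\kappa$ homogeneous devices each compute $T\ge\Lambda\sqrt\kappa$ stochastic gradients of variance $\sigma^2$. Then error $O(\Lambda\sigma^2/(\mu NT))$ is attained in $\Lambda\sqrt\kappa$ rounds, with $O(\Lambda d)$ expected uplink bits per device over the whole run. Only the global objective has to be smooth and convex, and each record is used once. The general theorem also covers data heterogeneity, partial participation, and record-level differential privacy against the server. In an explicit parameter range, its error is within $O(\Lambda^2)$ of a lower bound for all protocols. The main tool simulates many adaptive rounds of noisy gradient feedback, with small total gain, in a constant number of rounds. We assume shared randomness and an unconstrained downlink, and the constant $C_\gamma$ is very large.
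\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, Communication Constraints, Training Variance, Round Complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, $N$ devices train one model with the help of a parameter server \cite{mcmahan}. Device $i$ draws its records from a distribution $\mathcal P_i$, and the server wants to minimize
\begin{equation}
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal P_i}\,\ell(x;\xi),\qquad x\in\mathbb R^d .
\end{equation}
We take $f$ to be $L$-smooth and $\mu$-strongly convex, and write $\kappa=L/\mu$.

\subsection{Communication Overhead}
Mohammadi et al.\ \cite{source} place the three usual ways of saving communication under one budget. A system with $K$ rounds, $M$ active devices per round and $\beta$ bits per message uses $B=KM\beta$ uplink bits, while each device has time for $T$ local iterations. They ask how this budget should be divided when the data are heterogeneous and must stay private, and they study the question for a privatized version of FedPaq. We ask which of the resulting trade-offs remain when the algorithm is also free to change.

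\subsection{Training Variance}
Two separate limits are known. First, in high dimension, about $\sqrt\kappa$ rounds are needed before $N$ devices can substantially outperform one device \cite{wbss}. Second, even estimating a mean at the pooled rate $\sigma^2/(NT)$ takes about $d$ bits per device \cite{braverman}.

Accelerated minibatch SGD meets the first limit and misses the second by a factor $\sqrt\kappa$. To meet both, an average message could carry only about $d/\sqrt\kappa$ bits. Unbiased compression to that size multiplies the variance by about $\sqrt\kappa$, and an accelerated method passes this factor on to its final error.

\subsection{Local Differential Privacy}
Privacy against the server creates the same obstacle. A device that splits $T$ records among $K$ rounds must add noise to $K$ small minibatches. The resulting error is $K$ times the privacy cost of releasing one mean of all its records.

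\subsection{Contributions}
We show that these losses can be reduced to $\kappa^\gamma$, for any $\gamma>0$, up to constants depending on $\gamma$ and logarithmic factors.

Theorem~\ref{th:main} is the main result. Let $\Delta$ be the target error, let $\lambda$ measure heterogeneity, and put $m=(\lambda^2+\sigma^2/T)/(\mu\Delta)$. Up to the factors just mentioned, $\sqrt\kappa$ rounds and $dm+(d+M)\sqrt\kappa$ bits suffice. This requires $T\ge\sqrt\kappa$, again up to those factors, and an explicit number $M$ of active devices. The term $dm$ is the cost of mean estimation and does not involve $\kappa$. Corollary~\ref{cor:minimax} gives a parameter range in which the resulting error is nearly minimax optimal.

The proof has two parts. We first analyze a momentum method with several time scales. It tolerates a large amount of Gaussian noise, but it takes about $\kappa$ sequential steps. Theorem~\ref{th:rounds}, the main technical result, then executes about $\sqrt\kappa$ of those steps in a constant number of noisy rounds.

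\subsection{Related Works}
FedPaq \cite{fedpaq} combines the three communication-reduction techniques, and \cite{source} adds heterogeneity and a per-round privacy guarantee. Woodworth et al.\ \cite{wbss} determine the round complexity without compression. With an unbiased compressor of relative variance $q$, NEOLITHIC \cite{he} takes $\widetilde O(\sigma^2/(\mu N\Delta)+(1+q)\sqrt\kappa)$ compressed transmissions per device. This is at least of order $d\sqrt\kappa$ bits. The matching lower bound in \cite{he} concerns worst-case compressors, so it does not cover a designed encoder. Accelerated error feedback is studied in \cite{adef}. The double-momentum method of \cite{double} permits very aggressive compression. It builds on $\mu^2$-SGD, which evaluates one smooth sample loss at two points. We assume neither smooth sample losses nor repeated use of a record.

Optimal error rates without a trusted server are given in \cite{lowy,gao}, and \cite{gao} attains them in an accelerated number of uncompressed rounds. For general convex losses, \cite{salgia} gives a private cutting-plane method with $\widetilde O(d^2)$ bits per device. For mean estimation, \cite{trilemma} shows that privacy and compression need not compound.

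Several ingredients of our proof come from earlier work:
\begin{itemize}
\item tree aggregation \cite{dwork,ftrl} and momentum buffers at several time scales \cite{aggmo};
\item Hamiltonian dynamics with refreshed momentum \cite{hmc,fu}, and Jarzynski's change-of-variables argument \cite{jarzynski};
\item compression of private mechanisms by rejection sampling \cite{ft};
\item parallel Picard iteration \cite{shen}, and resampling given a noisy observation \cite{lst}.
\end{itemize}
We also recall the recursive use of a Gaussian-preserving centering flow, which underlies Lemma~\ref{lem:layer}, from work on log-concave sampling \cite{subpoly}. We cite that work from memory, claim no credit for the idea, and use no result from it.

\section{Private Federated Learning under Communication Constraints}

\subsection{Communication Constraints}
Device $i$ holds $T$ independent records from $\mathcal P_i$, and the devices are independent. In round $k$, the server selects $M$ devices and broadcasts instructions. Each selected device computes $E_k$ stochastic gradients and uploads a self-delimiting string. The periods $E_k$ are fixed in advance, may differ, and satisfy $\sum_kE_k\le T$. The budget $B$ bounds the expected total length of all uploads. The downlink is not charged, and fresh shared randomness is available in each round.

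\subsection{Privacy Measure}
Let $\Pi$ be the server's entire view, including the shared randomness. A protocol is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) \cite{bun} if
\begin{equation}
D_\alpha(\Pi\,\|\,\Pi')\le\alpha\rho\qquad\text{for all }\alpha>1
\end{equation}
whenever one record of one device is replaced. Here $D_\alpha$ is the R\'enyi divergence. This implies $(\rho+2\sqrt{\rho\log(1/\delta_0)},\delta_0)$-differential privacy for the whole run. The value $\rho=\infty$ means no privacy requirement.

One encoder provides both privacy and compression. It has an integer parameter $b\ge4$ and acts on a vector $y$ of any dimension.
\begin{enumerate}
\item The device draws a private $z\sim\mathcal N(0,1)$ and sends $k=\lceil2b((\|y\|+z)^2+b)\rceil$ in unary. Let $u$ be the projection of $y/\sqrt k$ onto the ball of radius $b^{-1/2}$.
\item It takes $k$ groups of $b$ shared standard Gaussian vectors. For each vector $Z$ it sends one bit, which marks $Z$ with probability
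\[
\tfrac12\exp\big(\mathrm{clip}_{[-1/2,1/2]}(\langle u,Z\rangle-\|u\|^2/2)\big).
\]
\item The server keeps the first marked vector in each group, or a fresh Gaussian vector if none is marked. It outputs the sum of the kept vectors divided by $\sqrt k$.
\end{enumerate}
The output is nearly $\mathcal N(y,I)$, and the number of bits depends on $\|y\|$ but not on the dimension (Lemma~\ref{lem:enc}).

\subsection{Federated Learning Algorithm}

\subsubsection{One Round}
Points and gradients are row vectors. A \emph{query} consists of points $q_j$, variances $v_j\ge0$, column vectors $A_j$ with $\sum_j\|A_j\|\le1$, a noise level $\nu$, and a period $E$.

The server picks $M$ distinct devices uniformly at random. For each of $E$ unused records $\xi$, a device draws $j$ with probability $\|A_j\|$ and a standard Gaussian $z$. It forms the matrix
\[
(A_j/\|A_j\|)\,\nabla\ell(q_j+\sqrt{v_j}\,z;\xi),
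\]
or zero if no $j$ is drawn. Device $i$ averages these matrices into $y_i$ and encodes $y_i/(\nu\sqrt M)$. The \emph{answer} is $\nu/\sqrt M$ times the sum of the decoded outputs.

Write $f^v(x)=\E f(x+\sqrt v\,z)$. The answer is close to $\sum_jA_j\nabla f^{v_j}(q_j)+\nu Z$ with $Z$ standard Gaussian (Lemma~\ref{lem:round}).

\subsubsection{Reference Dynamics}
Let $Q$ be a power of two, $S=Q^2$ and $h=1+\log_2S$. Let $\phi$ be a Gaussian smoothing of $f$, shifted to have minimum zero. Every dyadic interval $I\subseteq\{1,\dots,S\}$ has a momentum buffer, initialized with noise $\zeta_I\sim\mathcal N(0,s^2I_d)$:
\begin{equation}\label{eq:dyn}
p_I(t)=\zeta_I+\sum_{t'\in I,\,t'\le t}\nabla\phi(x_{t'}),\qquad
x_t=x_{t-1}-\eta\sum_{I\ni t}p_I(t-1).
\end{equation}

If $I$ is the right half of its parent, let $I^-$ be the left half, and let $w_I\le h$ be the number of dyadic intervals strictly containing $I$. Otherwise let $w_I=0$. For $t'<t$, exactly one right half $I\ni t$ has $t'\in I^-$, and exactly $w_I$ intervals contain both times. Hence
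\begin{equation}\label{eq:tree}
\sum_{I\ni t}p_I(t-1)=\sum_{I\ni t}Y_I,\qquad
Y_I=\zeta_I+w_I\sum_{t'\in I^-}\nabla\phi(x_{t'}).
\end{equation}
Each $Y_I$ is a noisy sum of gradients, which one round can supply. Obtaining all of them in this way would take about $S$ rounds.

\subsubsection{Blocks}
A \emph{block} is a dyadic interval of length $Q$. An interval is \emph{long} if its length is at least $Q$, and \emph{short} otherwise. On the block $(t_0,t_0+Q]$,
\begin{equation}\label{eq:block}
x_t=a_t-\eta\sum_{I\text{ short}}|I\cap(t_0,t]|\,Y_I,\qquad
a_t=x_{t_0}-\eta(t-t_0)\sum_{I\ni t\text{ long}}Y_I .
\end{equation}
Algorithm~\ref{alg} generates all short $Y_I$ of a block together, so an epoch takes $O(Q)$ rounds. Each epoch starts from the output of the previous one. The parameters are set in Appendix~\ref{app:main}.

\begin{algorithm}
\caption{One Epoch}\label{alg}
\begin{algorithmic}[1]
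\REQUIRE starting point $\hat x_0$; parameters $Q,\eta,s,E$
\FOR{$t_0=0,Q,\dots,S-Q$}
\FOR{each long interval $I$ starting at $t_0+1$}
\IF{$w_I=0$}
\STATE draw $\hat Y_I\sim\mathcal N(0,s^2I_d)$
\ELSE
\STATE query the average of $\nabla\phi(\hat x_t)$ over $t\in I^-$, with noise level $s/(\sqrt2\,w_I|I|)$ and period $E|I|/Q$
\STATE set $\hat Y_I=w_I|I|\cdot(\text{answer})+\mathcal N(0,\tfrac12s^2I_d)$
\ENDIF
\ENDFOR
\STATE generate the short $\hat Y_I$ of the block by Theorem~\ref{th:rounds}, using $O(1)$ rounds of period $E$
\STATE compute $\hat x_t$ on the block from $\hat x_{t_0}$ and $\hat Y$ by \eqref{eq:block}
\ENDFOR
\RETURN $S^{-1}\sum_{t=1}^S\hat x_t$
\end{algorithmic}
\end{algorithm}

\section{Convergence Under Heterogeneity}

\begin{assumption}\label{as:f}
The global objective $f$ is $L$-smooth and $\mu$-strongly convex. A point $x_0$ and a bound $\Delta_0\ge f(x_0)-\min f$ are known.
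\end{assumption}

\begin{assumption}
For all $i$ and $x$, a record $\xi\sim\mathcal P_i$ satisfies $\E\nabla\ell(x;\xi)=\nabla f_i(x)$ and $\E\|\nabla\ell(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}
For all $x$, we have $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\lambda^2$.
\end{assumption}

\begin{assumption}\label{as:G}
If $\rho<\infty$, then $\|\nabla\ell(x;\xi)-\nabla\ell(x;\xi')\|\le G$ for all $x,\xi,\xi'$.
\end{assumption}

\begin{remark}
Nothing else about $\ell$ is used. The sample losses may be nonsmooth and nonconvex, and $\nabla\ell$ may be any stochastic gradient oracle with these properties. The privacy guarantee uses only Assumption~\ref{as:G}.
\end{remark}

\begin{theorem}\label{th:main}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let Assumptions~\ref{as:f}--\ref{as:G} hold, let $\Delta>0$, and put
\[
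m=\frac{\lambda^2+\sigma^2/T}{\mu\Delta}.
\]
Take any $\Lambda\ge C_\gamma\kappa^\gamma\log^5(2+N+\Delta_0/\Delta)$, and suppose that
\begin{equation}\label{eq:cond}
T\ge\Lambda\sqrt\kappa,\qquad
\Lambda\Big(m+\frac\kappa T+\frac{dG^2}{\mu\Delta\rho T^2}\Big)\le M\le N .
\end{equation}
The term containing $G$ is omitted if $\rho=\infty$. Then repeated epochs of Algorithm~\ref{alg} form a $\rho$-zCDP protocol whose output satisfies $\E f(\hat x)-\min f\le\Delta$. It takes at most $T$ local iterations and uses each record at most once. Its rounds and expected uplink bits satisfy
\begin{equation}\label{eq:main}
K\le\Lambda\sqrt\kappa,\qquad B\le\Lambda\big(dm+(d+M)\sqrt\kappa\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:speed}
Let $\lambda=0$, $\rho=\infty$, $d\ge\sqrt\kappa$, $N\ge2\sqrt\kappa$ and $T\ge\Lambda\sqrt\kappa$, where $\Lambda$ is evaluated at $\Delta=\sigma^2/(\mu NT)$. Then error $2\Lambda\sigma^2/(\mu NT)$ is attained with $K\le\Lambda\sqrt\kappa$ and $B\le2\Lambda Nd$.
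\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:main} with this target error and $M=N$. Then $\Lambda m=N/2$ and $\Lambda\kappa/T\le\sqrt\kappa\le N/2$.
\end{IEEEproof}

\subsection{Compressing Rounds of Noisy Feedback}\label{sec:rounds}
Fix an integer $n\ge12$ and let $\omega>0$ be sufficiently small. We write $X\lesssim Y$ if $X\le C\log^C(1/\omega)\,Y$. The constant $C$, and the required smallness of $\omega$, depend only on $n$ and on the constants in the hypotheses. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

An \emph{array} is a matrix with $d$ columns, with the Frobenius norm. A \emph{list} is a family $a=(a_j)$ of points. For a random array $y$ and a random list $a$, put
\[
\rms y=(\E\|y\|^2/d)^{1/2},\qquad\rms a=\sup_j\rms{a_j}.
\]
For columns $A_j$ and rows $C_j$, put $|A|_1=\sum_j\|A_j\|$ and $|C|_\infty=\sup_j\|C_j\|$. We write $\KL(X\mid\mathcal F)$ for the expected relative entropy of the conditional law of $X$ with respect to the standard Gaussian law.

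Let $g$ be a $1$-Lipschitz gradient field on $\mathbb R^d$. Put $g_v(x)=\E g(x+\sqrt v\,z)$ and $Ag_v(a)=\sum_jA_jg_{v_j}(a_j)$. A \emph{call with error $\delta$} takes a known list $q$, weights with $|A|_1\le1$, and variances $v$. It returns $Ag_v(q)+Z+e$, where $Z$ is standard Gaussian and independent of the past, and $\rms e\le\delta$.

The pair $(A,C)$ is \emph{causal} if $C_{ji}\ne0$ and $A_{i'j}\ne0$ imply $i<i'$. Put $V=\omega^{-2}$. For a causal pair, the system
\begin{equation}\label{eq:causal}
Y=\Xi+Ag_V(a+CY)
\end{equation}
can be solved row by row. Denote its solution by $Y(\Xi)$. For Gaussian $\Xi$, it is the transcript of a protocol with one adaptive noisy round per row.

\begin{theorem}\label{th:rounds}
Let $(A,C)$ be causal, with $|A|_1\lesssim\omega^{2n+1}$ and $|C|_\infty\le1$, and let $Y$ have at most $\omega^{-n^2}$ rows. Let $a$ be a known list with $\rms{g(a)}\lesssim\omega^{-2n}$. Suppose that all calls have error $\delta$, where $\omega^{n^2}\le\delta\le1$.

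Then a procedure whose number of calls depends only on $n$ returns $\hat Y$ such that, for some random array $\Xi$,
\[
\rms{\hat Y-Y(\Xi)}\le\omega^{n^2},\qquad\KL(\Xi\mid\text{past})\lesssim\delta^2d .
\]
The weights and variances of the calls are fixed in advance, and the variances are at most $V$. Every queried point $q$ satisfies $\rms{q-a_j}\lesssim1$ for some $j$.
\end{theorem}

\begin{remark}
The hypothesis has an exponent linear in $n$, while the accuracy has exponent $n^2$. Accuracy $1/\kappa$ therefore costs only a factor $\kappa^{O(1/n)}$.
\end{remark}

\subsection{Impacts of Communication Constraints}

\subsubsection{Partial Participation v.s.\ Periodic Aggregation}
Without privacy, $M$ of order $\Lambda(m+\kappa/T)$ suffices, however large $N$ is. Most periods are short. A few are long, and these give the slow momentum buffers accurate gradient sums.

\subsubsection{Model Compression v.s.\ Others}
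In Corollary~\ref{cor:speed}, an average message has about $d/\sqrt\kappa$ bits, up to the factor $\Lambda$. Thus an ill-conditioned problem needs more rounds, but each of its messages can be correspondingly shorter.

\subsubsection{Impact of Privacy Measure}
With $M=N$, privacy contributes $\Lambda dG^2/(\mu\rho NT^2)$ to the error. Up to $\Lambda$, this is the cost of one Gaussian release of a mean by every device. Privacy does not change the bound on the number of rounds.

\section{Performance Limits}

\subsubsection{Rounds}
We use the following consequence of \cite[Theorem 1]{wbss}. Consider any algorithm with $N\ge2$ homogeneous devices and $K$ rounds of $E$ stochastic gradients. In sufficiently high dimension, there is a convex $H$-smooth objective with a minimizer of norm at most $R$, and an oracle of variance at most $\sigma^2$, on which its error is at least
\[
c\min\{HR^2/(K^2\log^2N),\ \sigma R/\sqrt{KE}\}.
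\]

A schedule with unequal periods fits into $2K$ rounds of length $\lceil T/K\rceil$. Take $H=L-\mu$ and $R^2=\Delta/\mu$. Adding $\frac\mu2\|x\|^2$ to the objective changes the minimum by at most $\Delta/2$. So if $\kappa\ge2$, $\Delta_0\ge\kappa\Delta$ and $\Delta\le c\sigma^2/(\mu T)$, error $\Delta$ requires $K\ge c\sqrt\kappa/\log N$. In this high-dimensional, nonprivate setting, the round count in Theorem~\ref{th:main} is optimal up to $O(\Lambda\log N)$, even against unlimited messages.

\subsubsection{Bits and Privacy}
The next bound is a mean-estimation bound of a known type \cite{braverman,barnes,lowy}. We include a proof for our model and claim no novelty for it.

\begin{theorem}\label{th:lower}
Let $G\ge2\max\{\sigma,\lambda\}$, $\Delta_0\ge(\sigma^2+\lambda^2)/\mu$, $\rho NT^2\ge d$ and $d\le B\le cNd$, where $c$ is a small universal constant. Every $\rho$-zCDP protocol with budget $B$, with any number of rounds and any local computation, has worst-case error $\Omega(\Delta^*)$, where
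\begin{equation}
\Delta^*=\frac{d(\lambda^2+\sigma^2/T)}{\mu B}+\frac{d\sigma^2}{\mu\rho NT^2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{th:lower}, evaluate $\Lambda$ at $\Delta^*$. Suppose also that $G=O(\sigma)$, $d\ge\sqrt\kappa$, $\rho T\ge\sqrt\kappa$, $T\ge\Lambda\sqrt\kappa$ and $B\ge C\Lambda d\sqrt\kappa$, for a large constant $C$. Then the minimax error lies between $\Omega(\Delta^*)$ and $O(\Lambda^2\Delta^*)$, and the upper bound is attained in at most $\Lambda\sqrt\kappa$ rounds.
\end{corollary}
\begin{IEEEproof}
Take $\Delta=C'\Lambda^2\Delta^*$ with $C'$ large, and put $P=dG^2/(\mu\Delta\rho T^2)$. Then
\[
m\le\frac B{C'\Lambda^2d},\qquad P=O\Big(\frac N{C'\Lambda^2}\Big),\qquad P=O\Big(\frac{dm}{\sqrt\kappa}\Big).
\]
Also $\Lambda\kappa/T\le\sqrt\kappa\le N/C$. Hence $M=\lceil\Lambda(m+\kappa/T+P)\rceil$ is at most $N$, and $M\sqrt\kappa=O(\Lambda dm+d\sqrt\kappa)$. The bit count in \eqref{eq:main} is therefore at most $B$.
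\end{IEEEproof}

\section{Conclusion}
For smooth, strongly convex objectives, with enough devices and a large enough model, periodic aggregation and model compression can both be pushed to their separate limits, up to $\kappa^\gamma$ and logarithmic factors. Under the conditions of Corollary~\ref{cor:minimax}, heterogeneity and privacy then cost nearly what they cost in mean estimation.

The constant $C_\gamma$ comes from a deep recursion, so the result describes what is achievable and is not a practical recipe. We do not know whether $\kappa^\gamma$ can be replaced by a polylogarithm, or whether the additive term $(d+M)\sqrt\kappa$ is necessary.

\appendices

\section{The Encoder and One Round}
Coupling variables are added to the probability space as needed and then count as part of the past. We use the chain rule and data processing for relative entropy, together with three facts.
\begin{itemize}
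\item[(F1)] Talagrand's inequality \cite{talagrand}: $W_2^2(P,\mathcal N(y,I))\le2\KL(P\,\|\,\mathcal N(y,I))$.
\item[(F2)] Let $Z$ be standard Gaussian and independent of $\mathcal F$, let $e$ be arbitrary, and let $Z'$ be a fresh standard Gaussian. Then $\KL((Z+Z')/\sqrt2+e\mid\mathcal F)\le\E\|e\|^2$. This follows by conditioning on $(Z,e)$ and using joint convexity.
\item[(F3)] If $e$ is $\mathcal F$-measurable, then $\KL(X+e\mid\mathcal F)\le2\KL(X\mid\mathcal F)+\E\|e\|^2$. Indeed, the shift adds $\E\langle X,e\rangle+\E\|e\|^2/2$, and (F1) bounds the conditional mean of $X$.
\end{itemize}

\begin{lemma}\label{lem:enc}
On input $y$, the encoder sends at most $Cb^3(1+\|y\|^2)$ bits in expectation. Its output has squared $W_2$ distance at most $Ce^{-cb}(1+\|y\|^2)$ from $\mathcal N(y,I)$. The server's views on inputs $y,y'$ satisfy $D_\alpha\le Cb\alpha\|y-y'\|^2$ for all $\alpha>1$.
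\end{lemma}
\begin{IEEEproof}
The bit count follows from $\E k\le2b(\|y\|^2+1+b)+1$.

\emph{Accuracy.} Fix $k$. Put $X=\langle u,Z\rangle-\|u\|^2/2$, $r=e^X$ and $\tilde r=e^{\mathrm{clip}(X)}$. Relative to the standard Gaussian law, $\mathcal N(u,I)$ has density $r$. A kept vector has density
\[
w=(1-\pi)\tilde r/\E\tilde r+\pi,\qquad\pi=(1-\E\tilde r/2)^b\le0.7^b.
\]
Since $\|u\|^2\le1/b$, we have $\Pr(|X|>1/2)\le2e^{-b/32}$. H\"older's inequality gives $\|r-\tilde r\|_{L^4}\le Ce^{-cb}$, and hence $\|w-r\|_{L^4}\le Ce^{-cb}$. A kept vector therefore has relative entropy at most $\E[(w-r)^2/r]\le Ce^{-cb}$ from $\mathcal N(u,I)$. The output has relative entropy at most $Cke^{-cb}$ from $\mathcal N(\sqrt k\,u,I)$.

Finally, $\sqrt k\,u=y$ unless $z^2>b$, and always $\|\sqrt k\,u-y\|\le\|y\|$. Apply (F1) and average over $k$.

\emph{Privacy.} Releasing $k$ costs at most $\alpha\|y-y'\|^2/2$. Given $k$, put $\theta=\|u-u'\|\le\min\{1,\|y-y'\|/\sqrt k\}$. The marking probabilities lie in $[0.3,0.83]$. So the log-likelihood ratio $l$ of one pair $(Z,\text{bit})$ satisfies $|l|\le5(|\langle u-u',Z\rangle|+\theta)$. Under $u'$ we have $\E e^l=1$.

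If $\alpha\theta\le2$, the inequality
\[
e^{\alpha l}\le1+\alpha(e^l-1)+\tfrac12\alpha(\alpha-1)l^2e^{\alpha|l|}
\]
gives $\E e^{\alpha l}\le1+C\alpha(\alpha-1)\theta^2$. If $\alpha\theta>2$, then $\alpha>2$, and the Gaussian moment generating function gives $\E e^{\alpha l}\le e^{C\alpha(\alpha-1)\theta^2}$. Each of the $kb$ pairs thus costs at most $C\alpha\theta^2$, and these costs add.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
Consider a query with fixed weights and variances, whose points depend on the past. Put
\[
\bar y=\sum_jA_j\nabla f^{v_j}(q_j),\qquad\Gamma=\sup_j\E\|\nabla f(q_j+\sqrt{v_j}\,z)\|^2,
\]
\[
\varsigma^2=\lambda^2+\frac{\Gamma+\sigma^2}E,\qquad\mathcal W=M+\frac{\E\|\bar y\|^2+\varsigma^2}{\nu^2}.
\]
The answer equals $\bar y+\nu Z+e$, where $Z$ is standard Gaussian and independent of the past, and
\[
\E\|e\|^2\le4\varsigma^2/M+C\nu^2e^{-cb}\mathcal W .
\]
The round uses at most $Cb^3\mathcal W$ expected bits and is $CbG^2/(E^2M\nu^2)$-zCDP.
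\end{lemma}
\begin{IEEEproof}
Given the past, let $\bar y_i$ be the mean of $y_i$. The $\bar y_i$ average to $\bar y$, and Jensen's inequality gives $\frac1N\sum_i\|\bar y_i-\bar y\|^2\le\lambda^2$. The expected conditional variance of $y_i$, averaged over $i$, is at most $(\Gamma+\lambda^2+\sigma^2)/E$.

Hence the average of the selected $y_i$ has mean squared error at most $2\varsigma^2/M$. A random device also has $\E\|y_i\|^2\le\E\|\bar y\|^2+2\varsigma^2$. Apply Lemma~\ref{lem:enc} independently to the $M$ devices, conditionally on their inputs. This gives the error and bit bounds. Replacing one record changes $y_i$ by at most $G/E$, which gives the privacy bound.
\end{IEEEproof}

\section{The Reference Dynamics}

\begin{lemma}\label{lem:dyn}
Let $\epsilon=c_0/h$ for a small universal constant $c_0$, and let $\eta=1/(\epsilon^2\mu S^2)$. Let $\phi$ be $L$-smooth and $\mu$-strongly convex, with minimum $\phi(x^*)=0$. Run \eqref{eq:dyn} with any random noises $\zeta=(\zeta_I)$, and suppose that
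\[
\eta hLS\le\epsilon,\qquad\eta s^2d\le\epsilon^3\gap,\qquad\E\phi(x_0)\le\gap,\qquad\KL(\zeta/s\mid x_0)\le d .
\]
Then, for every $t\ge1$,
\begin{equation}\label{eq:moments}
\E\phi(x_t)+\eta\,\E\sum_{I\ni t}\big(\|p_I(t-1)\|^2+\|p_I(t)\|^2\big)\le C\gap .
\end{equation}
Moreover, $\E\phi(S^{-1}\sum_tx_t)\le(1-\frac1{20h})\gap$.
\end{lemma}
\begin{IEEEproof}
Write $g_t=\nabla\phi(x_t)$, $F_t=\E\phi(x_t)$ and $W_t=\eta\,\E\sum_{I\ni t}\|p_I(t)\|^2$.

\emph{Energy.} Convexity gives $\phi(x_t)-\phi(x_{t-1})\le-\eta\sum_{I\ni t}\langle g_t,p_I(t-1)\rangle$. Summing over time yields
\begin{equation}\label{eq:energy}
\phi(x_t)\le\phi(x_0)+\frac\eta2\sum_I\big(\|\zeta_I\|^2-\|p_I(t)\|^2\big)+\frac{\eta h}2\sum_{t'\le t}\|g_{t'}\|^2 .
\end{equation}

\emph{Entropy.} Fix $x_0$ and $t\ge1$, and consider
\[
\Phi:\ \zeta\mapsto\big((x^*-x_t)/\eta,\ (p_I(t))_{I\ne\{1\}}\big).
\]
This map first translates $\zeta_{\{1\}}$ by $(x^*-x_0)/\eta$. It then alternately adds buffers to that coordinate and adds a function of that coordinate to the buffers. It is therefore a volume-preserving bijection.

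Let $\pi$ be a product of centered Gaussian densities. The first coordinate has variance $s^2/(\epsilon\eta\mu)$. The coordinate $p_I$ has variance $s^2/c_I$, where $c_I=1/2$ if $t\in I$ and $c_I=1$ otherwise. Let $\pi_0$ be the density of $\mathcal N(0,s^2I)$, and put $\Psi=\log(\pi\circ\Phi/\pi_0)$.

Since $\int e^\Psi\pi_0=1$, the variational formula for relative entropy gives $\E\Psi\le d$. Using $\log(1/(\epsilon\eta\mu))\le2h$, this reads
\[
\E\Big[\sum_I\|\zeta_I\|^2-\sum_{I\ne\{1\}}c_I\|p_I(t)\|^2\Big]\le\frac{\epsilon\mu}\eta\E\|x_t-x^*\|^2+(2+3h)ds^2 .
\]
Insert this into \eqref{eq:energy}, and use $\frac\mu2\|x-x^*\|^2\le\phi(x)$ and $\|\nabla\phi\|^2\le2L\phi$. We obtain
\[
(1-\epsilon)F_t+W_t/4\le(1+\epsilon)\gap+\epsilon\max_{t'}F_{t'}.
\]
Thus $\max_tF_t\le2\gap$, and
\begin{equation}\label{eq:total}
F_t+W_t/4\le(1+5\epsilon)\gap,\qquad\eta\,\E\sum_{I\ni t}\|p_I(t-1)\|^2\le2W_t+8\epsilon\gap .
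\end{equation}
This proves \eqref{eq:moments}.

\emph{Averaging.} Let $p$ be the buffer of $\{1,\dots,S\}$. Summation by parts gives
\[
\sum_t\langle g_t,x_t-x^*\rangle=\langle p(S),x_S-x^*\rangle-\langle p(0),x_0-x^*\rangle+\eta\sum_t\Big\langle p(t-1),\sum_{I\ni t}p_I(t-1)\Big\rangle .
\]
The left side is at least $\sum_t\phi(x_t)$. The boundary terms have expectation at most $C\gap/\sqrt{\eta\mu}=C\epsilon S\gap$. By \eqref{eq:total}, the time averages satisfy
\[
\bar F\le2h\bar W+Ch\epsilon\gap\le8h(\gap-\bar F)+C'h\epsilon\gap .
\]
Choose $c_0$ with $C'c_0\le1/2$. Then $\bar F\le(1-\frac1{20h})\gap$, and convexity finishes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:rounds}}
We use the notation of Section~\ref{sec:rounds}. Here $O(1)$ means bounded in terms of $n$. All weights are deterministic, and all variances satisfy $0\le V-v_j\lesssim1$. A list index may contain a parameter $u\in[0,1]$, and sums over that parameter are integrals. This causes no difficulty in a round, where indices are drawn at random. We repeatedly use
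\[
\rms{Ag_v(a)-Ag_v(a')}\le|A|_1\rms{a-a'},\qquad\rms{Cy}\le|C|_\infty\rms y .
\]

\subsection{Finite Differences}
Choose constants $c_0,\dots,c_{n^2}$ with $\sum_lc_ll^i=\mathbf 1\{i=1\}$ for $0\le i\le n^2$.

\begin{lemma}\label{lem:fd}
Let $x,\zeta$ be random points with $\KL(\zeta\mid x)\lesssim\delta^2d$. Then
\[
\Big[\!\Big[\,\zeta\nabla g_v(x)-\sum_lc_l\,g_{v-l^2}(x+l\zeta)\Big]\!\Big]\lesssim\delta .
\]
\end{lemma}
\begin{IEEEproof}
First fix $x$ and let $\zeta$ be standard Gaussian. Expand $g(x+\sqrt v\,\zeta)=\sum_iG_i(\zeta)$ by Hermite degree. The Lipschitz property gives $\sum_{i\ge1}\rms{G_i}^2\le v$. Moreover,
\[
g_{v-l^2}(x+l\zeta)=\sum_i(l/\sqrt v)^iG_i(\zeta),\qquad G_1(\zeta)=\sqrt v\,\zeta\nabla g_v(x).
\]
Only degrees above $n^2$ remain in the difference. Its norm is therefore $O(v^{-n^2/2})\lesssim\delta$.

For fixed $x$, the difference is $O(1)$-Lipschitz in $\zeta$. The general case follows from (F1), applied conditionally on $x$.
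\end{IEEEproof}

\subsection{Evaluating Gradients at Hidden Points}
Let $a$ be a list determined by the past, but not necessarily known to the server. A \emph{sampler for $a$ with noise $r$ and error $e$} is a procedure that can be run repeatedly and makes $O(1)$ calls per run. Each run returns
\[
a+CZ+\mathrm{err},\qquad|C|_\infty\le r,\qquad\rms{\mathrm{err}}\le e .
\]
Here $C$ is a known deterministic matrix, and $Z$ is standard Gaussian and independent of everything before the run.

Samplers for arrays are defined in the same way, with the operator norm of $C$. For an array we can make $C=rI$ by adding independent Gaussian noise. A known quantity has a sampler with noise zero, and linear combinations of separate runs are again samplers.

Applying $g$ to a sample distorts its Gaussian noise. The next lemma removes this distortion to high order.

\begin{lemma}\label{lem:layer}
Let $0\le k\le n^2$ and $\alpha=|A|_1\lesssim\omega^{n+\lceil k/n\rceil}$. Suppose that $a$ has a sampler with noise $r\lesssim1$ and error $e\lesssim1$. Then $Ag_v(a)$ has a sampler with noise matrix $I$ and error
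\[
\lesssim\alpha(e+\delta+r\omega^k).
\]
Apart from calls made by the input sampler, each queried point is within $\rms\cdot$-distance $\lesssim1$ of some $a_j$.
\end{lemma}

We prove this by induction on $k$, using the following consequence.

\begin{lemma}\label{lem:flow}
Suppose that Lemma~\ref{lem:layer} holds for a given $k$. Let $\alpha\lesssim\omega^{n+1+\lceil k/n\rceil}$ and $e\lesssim1$, and put $e'=\alpha(e+\omega^k)+\omega\delta$.
\begin{enumerate}
\item[(a)] Let $y=Ag_v(a+Cy)$, where $|A|_1\lesssim\alpha$, $|C|_\infty\lesssim1$ and $\rms y\lesssim1$. If $a$ has a sampler with noise $\lesssim1$ and error $\lesssim e$, then $y$ has a sampler with noise $\omega$ and error $\lesssim e'$.
\item[(b)] Let $z(t)$, $0\le t\le1$, be an array path determined by the past, with $z(0)=0$. Put
\[
H(t)=A(t)g_v\big(a(t)+C(t)z(t)\big),\qquad|A(t)|_1\lesssim\alpha,\qquad|C(t)|_\infty\lesssim1 .
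\]
Suppose that $\rms{\dot z(t)-H(t)}\lesssim\alpha\delta$, $\rms{H(t)}\lesssim1$ and $\rms{H(t)-H(t')}\lesssim|t-t'|$.

Let $t_i=i/D$, where $D$ is the least power of two above $\omega^{-n^2-1}$. Suppose that the combined list $(a(t_i))_i$ has a sampler with noise $\lesssim1$ and error $\lesssim e$. Then there is a sampler that jointly returns $z(t_i)+\omega R_iZ+\mathrm{err}_i$ for $0\le i\le D$, with $\|R_i\|_{\rm op}\lesssim1$ and $\rms{\mathrm{err}_i}\lesssim e'$.
\end{enumerate}
All additional queries are within distance $\lesssim1$ of points of the input list.
\end{lemma}
\begin{IEEEproof}
(a) Put $y^0=0$ and $y^{i+1}=Ag_v(a+Cy^i)$. By contraction, $\rms{y^i-y}\lesssim\omega^i$, so $n^2+1$ iterations suffice.

A sampler for $y^i$ with noise $\omega$ and error $e_i$ gives one for $a+Cy^i$ with noise $\lesssim1$ and error $\lesssim e+e_i$. Apply Lemma~\ref{lem:layer} with weights $A/\omega$ and multiply the result by $\omega$. This samples $y^{i+1}$ with noise $\omega$ and error $e_{i+1}\lesssim\alpha(e+e_i+\delta+\omega^k)$. Hence every $e_i\lesssim e'$.

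(b) Define the Euler approximation
\[
z_i=D^{-1}\sum_{i'<i}A(t_{i'})g_v\big(a(t_{i'})+C(t_{i'})z_{i'}\big).
\]
The hypotheses and contraction give $\max_i\rms{z_i-z(t_i)}\lesssim\alpha\delta+1/D\lesssim\omega\delta$.

Let $y$ stack the sums of the Euler increments over all dyadic intervals of indices. Each increment occurs in $\log_2(2D)$ sums, so $\rms y\lesssim1$. Each $z_i$ is a sum of at most $\log_2(2D)$ of these sums, so $z_i=R_iy$ with $\|R_i\|_{\rm op}\lesssim1$. Thus $y$ solves an equation of the form in (a), with weights $\lesssim\alpha$ and rows $\lesssim1$. Apply (a) and multiply by $R_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:layer}]
For $k=0$, run the input sampler and make a call at its output with weights $A/\alpha$. Multiply the result by $\alpha$ and add Gaussian noise of variance $1-\alpha^2$. The error is at most $\alpha(r+e+\delta)$.

Now let $k\ge1$. Run the input sampler once, obtaining $U=a+CZ_0+\mathrm{err}$. Draw a known standard Gaussian array $\zeta_0$ of the shape of $Ag_v(a)$.

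\emph{Step 1: a flow that preserves the Gaussian law.} For $u\in[0,1]$, put $v_j(u)=v_j-u^2\|C_j\|^2$ and
\[
X_u(Z)=\sum_jA_j\,g_{v_j(u)}(a_j+uC_jZ).
\]
Then $X_0=Ag_v(a)$, and $X_u(Z)=\E_{Z'}X_1(uZ+\sqrt{1-u^2}\,Z')$. Thus $X_u$ satisfies the Ornstein--Uhlenbeck equation $u\,\partial_uX_u=(Z\cdot\nabla_Z-\nabla_Z\cdot\nabla_Z)X_u$. Since $\nabla g_v$ is symmetric, we may define
\[
\Theta(Z,\zeta)=\int_0^1\nabla_Z\langle\zeta,X_u(Z)\rangle\frac{du}u
=\sum_jC_j^\top\int_0^1(A_j^\top\zeta)\,\nabla g_{v_j(u)}(a_j+uC_jZ)\,du .
\]
Integrating the equation for $X_u$ gives $\langle Z,\Theta\rangle-\mathrm{div}_Z\Theta=\langle\zeta,X_1(Z)-X_0\rangle$.

Starting from $(Z_0,\zeta_0)$, consider
\begin{equation}\label{eq:center}
\dot Z=-\sqrt2\,\Theta(Z,\zeta),\qquad\dot\zeta=\sqrt2\,(X_1(Z)-X_0).
\end{equation}
This field is smooth and has linear growth. By the last identity, its product with the standard Gaussian density has zero divergence. So $(Z(t),\zeta(t))$ is standard Gaussian for each $t$, conditionally on the past before $U$ was drawn. In particular, $\rms{\dot Z},\rms{\dot\zeta}\lesssim\alpha$.

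For an independent standard Gaussian $Z'$, we have
\begin{equation}\label{eq:exact}
\frac1{\sqrt2}\Big(\zeta_0+\sqrt2\int_0^1X_1(Z(t))\,dt+Z'\Big)=Ag_v(a)+\frac{\zeta(1)+Z'}{\sqrt2}.
\end{equation}
The right side is an exact sample of the required kind. It remains to approximate the left side.

\emph{Step 2: sampling the displacement.} Put $z(t)=(Z(t)-Z_0,\ \zeta(t)-\zeta_0)$. The direction $A_j^\top\zeta(t)/\|A_j\|$ is standard Gaussian and independent of $a_j+uC_jZ(t)$. Lemma~\ref{lem:fd} therefore replaces the derivatives in $\Theta$ by values of $g$, with total error $\lesssim\alpha\delta$.

This puts \eqref{eq:center} in the form of Lemma~\ref{lem:flow}(b), with time-independent weights of total size $\lesssim\alpha$. The input list consists of the points
\[
a_j,\qquad a_j+C_jZ_0,\qquad(1-u)a_j+u(a_j+C_jZ_0)+lA_j^\top\zeta_0/\|A_j\| .
\]
The server has a sampler for $a$, knows $\zeta_0$, and knows $a+CZ_0$ up to error $e$ through $U$. So this list has a sampler with noise $\lesssim1$ and error $\lesssim e$. The bounds on $H$ follow from $\rms{\dot z}\lesssim1$.

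Apply Lemma~\ref{lem:flow}(b) at level $k'=\max\{k-n,0\}$. This is allowed because $\lceil k'/n\rceil+1=\lceil k/n\rceil$. Since $\alpha\omega^{k'}\lesssim\omega^k$, it samples $z(t_i)$ with noise $\lesssim\omega$ and error $\lesssim e+\delta+\omega^k$.

\emph{Step 3: the final evaluation.} Multiply the $Z$-part of this sample by $C$ and add $U$. This gives a sampler for the list $(a_j+C_jZ(t_i))_{i,j}$, with noise $\lesssim r\omega$ and error $\lesssim e+\delta+r\omega^k$. The noise has thus been reduced by a factor $\omega$.

Use level $k-1$ to sample $\sqrt2\,D^{-1}\sum_{i<D}X_1(Z(t_i))$. The error is
\[
\lesssim\alpha\big(e+\delta+r\omega^k+r\omega\cdot\omega^{k-1}\big).
\]
Replacing the integral in \eqref{eq:exact} by this sum costs $\lesssim\alpha/D\le\alpha\delta$. The Gaussian noise of this last sample is independent of $(Z_0,\zeta_0)$ and of the earlier past, so it serves as $Z'$. Adding $\zeta_0$ and dividing by $\sqrt2$ gives the required sampler.

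The recursion uses $O(1)$ calls. Every intermediate list is within distance $\lesssim1$ of points of $a$, which proves the statement about queries.
\end{IEEEproof}

\subsection{Removing the Remaining Noise}
We now prove Theorem~\ref{th:rounds}, using the preceding lemmas at level $k=n^2$. Put $F(Y)=Ag_V(a+CY)$, and let $\mathcal F$ be the initial past. We maintain a hidden array $\Xi$ and a number $r\lesssim\omega$ such that
\begin{equation}\label{eq:inv}
\KL(\Xi\mid\mathcal F)\lesssim\delta^2d,\qquad Y=Y(\Xi)\text{ has a sampler with noise }r/\sqrt2\text{ and error}\lesssim r\delta .
\end{equation}
The entropy bound and (F1) give $\rms{C\Xi}\lesssim1$. The hypotheses on $A$ and $g(a)$ then give $\rms{F(Y)}\lesssim1$ and $\rms{CY}\lesssim1$.

\emph{Initialization.} Draw a known standard Gaussian $\Xi$. Apply Lemma~\ref{lem:flow}(a) to $y=Y-\Xi$, with input list $a+C\Xi$. This gives \eqref{eq:inv} with $r=\sqrt2\,\omega$.

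\emph{One stage.} Run the sampler and add fresh noise of variance $r^2/2$, obtaining $U=Y+rZ_0$. Draw a known standard Gaussian $P_0$. By (F2) and the chain rule, $w_0=(Z_0,P_0,\Xi)$ satisfies $\KL(w_0\mid\mathcal F)\lesssim\delta^2d$.

Keep $U$ fixed, and regard $Y=U-rZ$ and $\Xi=Y-F(Y)$ as functions of $Z$. Run the Hamiltonian flow in $(Z,P)$ with energy $(\|Z\|^2+\|P\|^2+\|\Xi\|^2)/2$:
\begin{equation}\label{eq:ham}
\dot Z=P,\qquad\dot P=-Z+r\,\Xi-r\nabla F(Y)^\top\Xi,\qquad\dot\Xi=-rP+r\nabla F(Y)P .
\end{equation}
By causality, $(\Xi,Z)\mapsto(U,Z)$ is a bijection with unit Jacobian. The flow preserves volume and energy, so it preserves the standard Gaussian law of $w=(Z,P,\Xi)$. Hence $\KL(w(t)\mid\mathcal F)\lesssim\delta^2d$ at all times.

With $x_j=a_j+C_jY$, the nonlinear terms are
\[
\nabla F(Y)P=\sum_jA_j(C_jP)\nabla g_V(x_j),\qquad
\nabla F(Y)^\top\Xi=\sum_jC_j^\top(A_j^\top\Xi)\nabla g_V(x_j).
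\]
Under the Gaussian law, $C_jP$ is independent of $x_j$. So is $A_j^\top\Xi$, because by causality it uses only rows of $\Xi$ later than those that determine $x_j$. By data processing and the chain rule, both directions, once normalized, satisfy the hypothesis of Lemma~\ref{lem:fd}.

The linear part of \eqref{eq:ham} is the antisymmetric map $J(Z,P,\Xi)=(P,-Z+r\Xi,-rP)$. Write $w(t)=e^{Jt}(w_0+z(t))$. After applying Lemma~\ref{lem:fd}, the equation for $z$ has the form in Lemma~\ref{lem:flow}(b), with weights $\lesssim|A|_1$. By (F1), every unit combination of rows of $w(t)$ has norm $\lesssim1$. The evaluation points therefore move at speed $\lesssim1$, which gives the required bounds on $H$.

Each input point is a known point plus a bounded combination of rows of $w_0$. The array $w_0$ has a sampler with noise $\lesssim1$ and error $\lesssim\delta$. Indeed, $P_0$ is known, $Z_0=(U-Y)/r$ is covered by \eqref{eq:inv}, and $\Xi=Y-F(Y)$ is covered by \eqref{eq:inv} and Lemma~\ref{lem:layer}.

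Stop at time $t_*=\pi/(2\sqrt{1+r^2})$. After rescaling time, Lemma~\ref{lem:flow}(b) samples $z(t_*)$ with noise $\lesssim\omega$ and error $\lesssim\omega\delta$. The linear flow fixes $rZ+\Xi$, and at time $t_*$ its coordinate $(Z-r\Xi)/\sqrt{1+r^2}$ equals $P_0$. Therefore
\[
Y(t_*)=U-r\left(\frac{P_0}{\sqrt{1+r^2}}+\frac{r\,(rZ_0+\Xi(0))}{1+r^2}+\big(e^{Jt_*}z(t_*)\big)_Z\right).
\]
Since $U$ and $P_0$ are known, $Y(t_*)$ has a sampler with noise $\lesssim r\omega$ and error $\lesssim r\omega\delta$. Thus \eqref{eq:inv} holds for $\Xi(t_*)$, with a new value $r'\approx r\omega$.

\emph{Termination.} After $O(1)$ stages, $r\le\omega^{2n^2}$. Output one run of the last sampler. There are at most $\omega^{-n^2}$ rows, so its distance from $Y(\Xi)$ is $\lesssim r\omega^{-n^2/2}$. This is at most $\omega^{n^2}$ for small $\omega$. All input lists above are within distance $\lesssim1$ of points of $a$, so the same holds for all queries. \hfill$\blacksquare$

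\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Parameters}
Take $n\ge\max\{12,6/\gamma\}$. By increasing $L$, we may assume that $\kappa$ exceeds any required constant depending on $\gamma$. Put $\omega=\kappa^{-1/n^2}$. Let $Q$ be the least power of two above $\sqrt\kappa\,\omega^{-n-1}$, and put $\chi=\kappa/Q^2$. Take $\epsilon$ and $\eta$ from Lemma~\ref{lem:dyn}, and let $b=\lceil C\log(\kappa N)\rceil$ with $C$ large.

Each epoch has a deterministic bound $\gap$ on its expected initial error. We start with $\gap=\Delta_0$, multiply it by $1-\frac1{40h}$ after each epoch, and stop once $\gap\le\Delta$. The number of epochs is $\lesssim l$, where $l=\log(2+N+\Delta_0/\Delta)$.

Within an epoch, set
\[
s^2=\frac{\epsilon^3\gap}{\eta d},\qquad\tau=\eta Qs,\qquad\nu=L\tau,\qquad\phi=f^{\tau^2V}-\min f^{\tau^2V}.
\]
Substitution gives
\begin{equation}\label{eq:scales}
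\chi\approx\omega^{2n+2},\qquad Q\le\kappa^{0.6},\qquad Q\nu/s=L\eta Q^2\approx\chi,\qquad\nu^2d\approx\chi L\gap,\qquad s^2d\approx\mu Q^4\gap .
\end{equation}
In particular, $\eta hLS\le\epsilon$. Also $0\le f^{\tau^2V}-f\le Ld\tau^2V/2\le\omega\gap$, so $\E\phi(\hat x_0)\le(1+\omega)\gap$.

To apply Theorem~\ref{th:rounds}, measure points in units of $\tau$ and the $Y_I$ in units of $s$, and put $g(x)=\nabla f(\tau x)/\nu$. On a block, equations \eqref{eq:tree} and \eqref{eq:block} become \eqref{eq:causal}, with
\[
C_{tI}=-|I\cap(t_0,t]|/Q,\qquad A_{It}=(w_I\nu/s)\,\mathbf 1\{t\in I^-\}.
\]
Ordering the short intervals by their left endpoints makes this pair causal. There are fewer than $2Q\le\omega^{-n^2}$ rows. Moreover,
\[
\|C_t\|^2\le\sum_{2^j<Q}2^j/Q\le1,\qquad|A|_1\le h^{3/2}Q\nu/s\lesssim\chi .
\]
A call is a round with noise level $\nu$ and period $E$.

An epoch takes $O(Q)$ rounds and $\lesssim QE$ local iterations. By \eqref{eq:cond}, we can choose an integer $E\ge1$ with $QE\approx T/l$ such that all epochs together take at most $T$ iterations. The total number of rounds is $\lesssim lQ$, and hence at most $\Lambda\sqrt\kappa$.

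Finally, define
\begin{equation}\label{eq:theta}
\vartheta=\frac{\lambda^2+(L\gap+\sigma^2)/(QE)}{M\mu\gap}\lesssim\frac{l\,(m+\kappa/T)}M .
\end{equation}
Since $\chi^{-2}\omega^{-2}\lesssim\kappa^{5/n}$, condition \eqref{eq:cond} gives $\vartheta\le\chi^2\omega^2$.

\subsection{An Exact Trajectory Near the Computed One}
We construct noises $\zeta$ whose exact trajectory \eqref{eq:dyn}, started at $x_0=\hat x_0$, satisfies
\begin{equation}\label{eq:shadow}
\rms{x_t-\hat x_t}\le\tau/\kappa,\qquad\KL(\zeta/s\mid x_0)\le d .
\end{equation}

For a long interval, take $Y_I=\hat Y_I$ and define $\zeta_I$ by \eqref{eq:tree}. For the short intervals of a block, take $s$ times the array $\Xi$ from Theorem~\ref{th:rounds}. Then add $(x_{t_0}-\hat x_{t_0})/\eta$ to the noise of $\{t_0+1\}$. This shift cancels the difference between the starting points. The exact trajectory on the block is thus the one given by $Y(\Xi)$, and Theorem~\ref{th:rounds} yields the first bound in \eqref{eq:shadow}.

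We check the remaining hypotheses and the entropy bound by induction, in the order in which the noises are generated. Suppose that their conditional relative entropies so far sum to at most $d$. Complete them with independent Gaussian noises. Then \eqref{eq:moments} applies to the part of the trajectory already defined, with constants that do not depend on the induction step.

\emph{A long interval.} By \eqref{eq:moments}, \eqref{eq:scales} and \eqref{eq:shadow}, its query has $\Gamma\lesssim L\gap$. The sum $\sum_{t\in I^-}\nabla\phi(x_t)$ is the difference of the final and initial values of $p_{I^-}$. Its mean square is therefore $\lesssim\gap/\eta\approx s^2d$. Replacing $x_t$ by $\hat x_t$ changes this sum by at most $|I|\nu/\kappa\lesssim sQ/\kappa$ in the norm $\rms\cdot$.

Put
\[
u_I=\frac{|I|^2}{s^2}\Big(\lambda^2+\frac{Q(L\gap+\sigma^2)}{E|I|}\Big).
\]
Since $\sum_I|I|^2\le2S^2$ and $\sum_I|I|=hS$, we have $\sum_Iu_I\lesssim M\vartheta d$. In Lemma~\ref{lem:round},
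\begin{equation}\label{eq:Wlong}
\mathcal W\lesssim M+d+u_I .
\end{equation}
Our choice of $b$ gives $Ce^{-cb}\mathcal W\le d/\kappa^2$. By (F2), the conditional relative entropy of $\zeta_I/s$ is $\lesssim u_I/M+Q^2d/\kappa^2$.

\emph{A block.} All short intervals containing $t_0+1$ start there and have $w_I=0$. So \eqref{eq:tree} gives
\[
\sum_{I\ni t_0+1\text{ long}}Y_I=\sum_{I\ni t_0+1\text{ long}}p_I(t_0).
\]
By \eqref{eq:moments}, this sum has mean square $\lesssim\gap/\eta$. The base points in \eqref{eq:block} thus satisfy $\E\|\nabla f(a_t)\|^2\lesssim L\gap$. In normalized units, $\rms{g(a)}\lesssim\chi^{-1/2}\le\omega^{-2n}$.

Set $\delta^2=\omega/Q$. We show, one call at a time, that each call has error $\delta$. Suppose that this holds for the earlier calls. Making the present and later calls exact does not change the present query. Theorem~\ref{th:rounds} therefore places its points within distance $\lesssim\tau$ of the base points, and so $\Gamma\lesssim L\gap$.

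Lemma~\ref{lem:round} now has $\varsigma^2\lesssim QM\vartheta\mu\gap$ and
\begin{equation}\label{eq:Wshort}
\mathcal W\lesssim M+\frac d\chi+\frac{dM\vartheta}{\chi^2Q}.
\end{equation}
The squared error of the call is
\[
\frac{\E\|e\|^2}{\nu^2d}\lesssim\frac\vartheta{\chi^2Q}+\frac1{\kappa^2}\lesssim\frac{\omega^2}Q .
\]
This is at most $\delta^2$ for small $\omega$.

Theorem~\ref{th:rounds} thus applies to the block. The shift of the first noise has norm at most $\tau/(\eta\kappa)=sQ/\kappa$. By (F3), the block contributes conditional relative entropy $\lesssim\omega d/Q+Q^2d/\kappa^2$.

\emph{Closing the induction.} There are $Q$ blocks and fewer than $2Q$ long intervals. All contributions therefore sum to
\[
\lesssim(\omega+\vartheta+Q^3/\kappa^2)\,d\lesssim\omega d .
\]
This is at most $d$ for small $\omega$, which proves \eqref{eq:shadow}.

\subsection{Error, Bits and Privacy}
Apply Lemma~\ref{lem:dyn} with initial bound $(1+\omega)\gap$. The function $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz. By \eqref{eq:shadow}, replacing the exact average by the computed one changes $\E\phi$ by at most $\omega\gap$. Undoing the smoothing costs at most another $\omega\gap$. The epoch therefore ends with expected error at most
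\[
\Big(1-\frac1{20h}\Big)(1+\omega)\gap+2\omega\gap\le\Big(1-\frac1{40h}\Big)\gap .
\]
This justifies the schedule of bounds and gives final error at most $\Delta$.

Summing \eqref{eq:Wlong} and \eqref{eq:Wshort}, an epoch uses
\[
\lesssim b^3\big(QM+Qd/\chi+dM\vartheta/\chi^2\big)
\]
expected bits. By \eqref{eq:theta} and $\kappa/T\le\sqrt\kappa$, the total over all epochs is $\lesssim l^5\chi^{-2}(dm+(d+M)\sqrt\kappa)$. This proves \eqref{eq:main}.

By Lemma~\ref{lem:round} and \eqref{eq:scales}, each round of either kind has zCDP parameter
\[
\lesssim\frac{b\,dG^2}{\chi^2M(QE)^2\mu\gap}\lesssim\frac{l^3\,dG^2}{\chi^2MT^2\mu\Delta}.
\]
By \eqref{eq:cond}, it is at most $\rho$. Condition on the participation schedule, which is independent of the data. A given record then enters at most one upload. Every other upload has the same conditional law, given the preceding transcript, on neighboring datasets. The whole transcript is therefore $\rho$-zCDP. \hfill$\blacksquare$

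\section{Proof of Theorem~\ref{th:lower}}
Take $\ell(x;\xi)=\frac\mu2\|x\|^2-\langle\xi,x\rangle$ and $x_0=0$. Let $X\in\{-1,1\}^d$ have independent coordinates with mean $\theta\in[-\frac12,\frac12]^d$.

First let all records be independent copies of $\sigma X/\sqrt d$. The excess loss is $\sigma^2\|\hat\theta-\theta\|^2/(2\mu d)$, where $\hat\theta=\mu\sqrt d\,\hat x/\sigma$.

Let $\mathcal D_i$ be the dataset of device $i$, and let $s_i$ be its score. The datasets remain independent given $\Pi$, because each message involves only one of them. The trace of the Fisher information of $\Pi$ is therefore $\sum_i\E\|\E[s_i\mid\Pi]\|^2$. Each $s_i$ is sub-Gaussian with variance proxy $O(T)$. The variational formula for relative entropy thus bounds the trace by $CT\sum_iI(\mathcal D_i;\Pi)$.

Independence gives $\sum_iI(\mathcal D_i;\Pi)\le B$. Also, $I(\mathcal D_i;\Pi)$ is at most the sum, over its records, of the information about one record given all other records. Each term is at most $\rho$, so $I(\mathcal D_i;\Pi)\le T\rho$.

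The van Trees inequality \cite{gill} bounds the Bayes risk below by $d^2$ divided by the sum of the expected Fisher trace and the prior's Fisher trace. With a product cosine-squared prior, it gives
\[
\E\|\hat\theta-\theta\|^2\ge\frac{cd^2}{T\min\{B,NT\rho\}+d}.
\]
Since $B\ge d$ and $\rho NT^2\ge d$, this yields both terms of $\Delta^*$ that contain $\sigma$.

For the remaining term, draw independent copies $X_1,\dots,X_N$, and let every record of device $i$ equal $\lambda X_i/\sqrt d$. Every realization satisfies the assumptions. The same argument with $T=1$ gives $\E\|\hat\theta-\theta\|^2\ge cd^2/B$, where now $\hat\theta=\mu\sqrt d\,\hat x/\lambda$.

The minimizer corresponds to the average $\bar X$, and $\E\|\bar X-\theta\|^2\le d/N$. For $B$ at most a small constant times $Nd$, it follows that $\E\|\hat\theta-\bar X\|^2\ge c'd^2/B$. The excess loss is then $\Omega(d\lambda^2/(\mu B))$. \hfill$\blacksquare$

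\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{source} N. Mohammadi, J. Bai, Q. Fan, Y. Song, Y. Yi, and L. Liu, ``Differential privacy meets federated learning under communication constraints,'' arXiv:2101.12240, 2021.
\bibitem{wbss} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' arXiv:2102.01583, 2021.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
\bibitem{fedpaq} A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie, and R. Pedarsani, ``FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization,'' in \emph{AISTATS}, 2020.
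\bibitem{he} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression,'' arXiv:2305.07612, 2023.
\bibitem{adef} Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, ``Accelerated distributed optimization with compression and error feedback,'' arXiv:2503.08427, 2025.
\bibitem{double} ``Do compress, feel uncompressed: Aggressive communication compression via double momentum,'' arXiv:2612.32490, 2026.
\bibitem{lowy} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' arXiv:2106.09779, 2021.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' arXiv:2407.09690, 2024.
\bibitem{salgia} S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, ``Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization,'' arXiv:2501.03222, 2025.
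\bibitem{trilemma} W.-N. Chen, P. Kairouz, and A. \"Ozg\"ur, ``Breaking the communication-privacy-accuracy trilemma,'' in \emph{NeurIPS}, 2020.
\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{ftrl} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, ``Practical and private (deep) learning without sampling or shuffling,'' in \emph{ICML}, 2021.
\bibitem{aggmo} J. Lucas, S. Sun, R. Zemel, and R. Grosse, ``Aggregated momentum: Stability through passive damping,'' in \emph{ICLR}, 2019.
\bibitem{hmc} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth, ``Hybrid Monte Carlo,'' \emph{Phys. Lett. B}, vol. 195, 1987.
\bibitem{fu} Q. Fu and A. Wibisono, ``Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time,'' preprint, 2025.
\bibitem{jarzynski} C. Jarzynski, ``Nonequilibrium equality for free energy differences,'' \emph{Phys. Rev. Lett.}, vol. 78, 1997.
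\bibitem{ft} V. Feldman and K. Talwar, ``Lossless compression of efficient private local randomizers,'' in \emph{ICML}, 2021.
\bibitem{shen} R. Shen and Y. T. Lee, ``The randomized midpoint method for log-concave sampling,'' in \emph{NeurIPS}, 2019.
\bibitem{lst} Y. T. Lee, R. Shen, and K. Tian, ``Structured logconcave sampling with a restricted Gaussian oracle,'' in \emph{COLT}, 2021.
\bibitem{subpoly} OpenAI, ``Subpolynomial query complexity for well-conditioned log-concave sampling,'' manuscript, 2026. Cited from memory; bibliographic details not verified.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{barnes} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' in \emph{ISIT}, 2021.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
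\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\end{thebibliography}

\end{document}
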